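# How Many Attractors Can a Self-Attention Dynamics Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-head self-attention dynamics moves $n$ tokens on the unit sphere of $\mathbb R^d$ and is known to be multistable. In this paper we determine how large its number of attractors can be. For large $d$ and $n\ge 35d$ we construct $(n/4d)^{nd/60}$ coexisting attractors, no two of which differ by a rotation and a relabeling of the tokens. For $d$ proportional to $n$ this is $2^{\Omega(n^2)}$. The value matrix can be any symmetric matrix close to the identity, the query-key product is its negative, and a polynomial inverse temperature suffices. An upper bound valid for all weights and temperatures shows that, for robustly separated attractors, the exponent $nd\log(n/d)$ has the optimal order when $n\ge 35d\log n$. In the remaining range it is optimal up to a factor $\log\log n$.

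## 1 Introduction

When the layer index of a transformer is regarded as time, self-attention becomes a multiagent system on a sphere [4]. If the query, key and value matrices $Q,K,V$ are the identity and $d\ge3$, almost every trajectory ends in consensus [4], and the limit retains no distinction between tokens. For other weights several attractors can coexist. The logarithm of their number then measures how much of the input can survive at infinite depth.

Altafini [1] studies this multistability for symmetric $V$ with a simple positive principal eigenvalue. He divides the equilibria into consensus, bipartite consensus, polygonal and clustering equilibria. He computes the linearization at the first two types, which comprise $2^n$ points per eigenvector of $V$. Two questions left open in [1] are the stability of clustering equilibria and the total number of attractors. The survey [8] still reports stable clustering equilibria as a numerical observation.

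Several works describe other non-consensus states. Kuehn and Yoon [7] analyze bipartite states when $Q^TK=V$. Polyanskiy, Rigollet and Yao [14] show that consensus can fail on the circle when $Q^TK$ is a negative multiple of the identity. Yi [16] finds stable clusters under a causal mask. Gao, Yang and Chen [3] describe manifolds of clustered fixed points in the limit $n\sim d\to\infty$, which coarsen at finite size. Relabeling one stable shape gives at most $n!$ attractors, and we know of no earlier lower bound beyond $\exp(O(n\log n))$ for the model of [1].

We show that one attention head can retain order $d\log(n/d)$ bits per token, against one bit per token for bipartite consensus. We also show that no choice of weights does essentially better. The lower bound already holds for $Q=V=I$, $K=-I$, which differs from the consensus-forming model by one sign.

With these weights each token is pulled towards the tokens farthest from it, so the flow tends to decrease the diameter of the configuration. We build a configuration whose diameter cannot be decreased locally. Half of the tokens suffice for a rigid scaffold with $(n/d)^{\Omega(d)}$ sites, and each remaining token can be trapped at any site, independently of the others.

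Local minima of the diameter on spheres were studied by Katz [5] and by Katz, Mémoli and Wang [6], mainly in low dimension. We borrow the pyramid construction from them, and [6] also uses semialgebraic bounds to count components. Handles and tensor products come from Lovász [10]. Our scaffold is a partial version of Mycielski's construction [13], related to the self-dual polytopes of [11]. Combining an equilibrium stress with infinitesimal rigidity is standard for tensegrities [15].

**Notation.** The letter $C$ and the symbol $O(\cdot)$ denote absolute constants, which may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$. A list of vectors *spans a subspace well* if every unit vector of the subspace is a combination of them with coefficients of modulus at most $n^C$. When a tolerance $\delta>0$ is given, $a\approx b$ means $|a-b|\le n^C\delta$.

## 2 Model formulation

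We consider the model of [1] with an inverse temperature $\beta>0$:

$$
\dot x_i=f_i(x)=(I-x_ix_i^T)V\sum_{j=1}^nA_{ij}(x)x_j,\qquad
A_{ij}(x)=\frac{e^{\beta\, Qx_i\cdot Kx_j}}{\sum_{l}e^{\beta\, Qx_i\cdot Kx_l}},
\tag{1}
$$

where $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$. Scaling $V$ only rescales time, so we assume $\|V\|\le2$.

An *attractor* is a nonempty, compact, connected and asymptotically stable set of equilibria. Sets are needed because (1) is rotation invariant when $V$ and $Q^TK$ are scalar.

Two equilibria, or two attractors, are *$\varepsilon$-separated* if every continuous path between them contains a point where $\max_i|f_i|>\varepsilon$. This is a minimal robustness requirement: without it, an additive disturbance of size slightly above $\varepsilon$ can carry the state from one to the other. Let $N_\varepsilon(n,d)$ be the largest number of pairwise $\varepsilon$-separated attractors, over all $Q,K,V,\beta$.

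**Theorem 1.** *There are absolute constants $d_0,k_0$ with the following property. Let $d\ge d_0$ and $n\ge35d$, and suppose that*

$$
V=V^T,\qquad \|V-I\|\le n^{-k_0},\qquad Q^TK=-V,\qquad \beta\ge n^{k_0}.
$$

*Then (1) has at least $(n/4d)^{nd/60}$ pairwise $n^{-k_0}$-separated attractors, no two of which are related by a permutation of the tokens and an orthogonal transformation.*

In particular, $V$ can be positive definite with simple spectrum, so that Assumption 1 of [1] holds.

**Theorem 2.** *Let $2\le d\le n$ and $0<\varepsilon\le1/2$. For all $Q,K,\beta$ and all $V$ with $\|V\|\le2$, symmetric or not, the number of pairwise $\varepsilon$-separated equilibria of (1) is at most*

$$
(Cn/d)^{3nd}\,\big(\log(n/\varepsilon)\big)^{nd}.
$$

Combining the two gives the order of growth.

**Corollary 1.** *Fix $k\ge k_0$ and let $\varepsilon=n^{-k}$. For $d\ge d_0$ and $n\ge35d\log n$,*

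$$
\log N_\varepsilon(n,d)=\Theta\big(nd\log(n/d)\big).
$$

*For $35d\le n<35d\log n$, the two bounds on $\log N_\varepsilon$ differ by a factor of order at most $\log\log n$. The implied constants depend only on $k$.*

## 3 Jammed configurations

This section is purely geometric. A *frame* is a finite list $X$ of unit vectors (tokens, with repetitions allowed) together with a *handle* $e$, such that

$$
e\cdot x=1,\qquad x\cdot y\ge0\qquad(x,y\in X).
$$

Put $\theta_X=|e|^2$. A *contact*, written $x\sim y$, is a pair with $x\cdot y=0$. After projection onto $e^\perp$, the tokens lie on a sphere and the contacts are the pairs at maximal distance.

A displacement $u=(u_x)_{x\in X}$ has *strain*

$$
\sigma_u(x,y)=u_x\cdot y+x\cdot u_y .
$$

It is *tangent* if $u_x\cdot x=u_x\cdot e=0$ for all $x$.

The frame is *$\Lambda$-jammed* if, for every $\delta>0$ and every tangent $u$ with $\sigma_u\ge-\delta$ on all contacts, there is a skew-symmetric $S$ with $Se=0$ and $|u_x-Sx|\le\Lambda\delta$ for all $x$.

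### 3.1 Polygons and their products

For odd $m\ge7$ let $c=\cos(\pi/m)$. The polygon $Z_m\subset\mathbb R^3$ is the frame

$$
z(\varphi)=\frac{(\sqrt c,\ \cos\varphi,\ \sin\varphi)}{\sqrt{1+c}},\qquad
\varphi\in\tfrac{2\pi}{m}\mathbb Z,\qquad e=(\sqrt{1+1/c},\,0,\,0).
$$

The contacts of $z(\varphi)$ are $z(\varphi+\pi\pm\pi/m)$, so the contact graph is a single cycle.

The product $X\otimes Y$ of two frames has tokens $x\otimes y$ and handle $e_X\otimes e_Y$.

**Lemma 1.** *Let $X$ be a product of at most three polygons, with $|X|\le n$.*

*(a) We have $e=\frac{\theta_X}{|X|}\sum_xx$. There are symmetric weights $\omega_{xy}$, positive on contacts and zero elsewhere, with $\sum_y\omega_{xy}y=e-x$.*

*(b) The contacts of $x$ span $x^\perp$ well.*

*(c) Suppose that $\sigma_u(x,y)\approx0$ whenever $x\sim y$ or $x=y$, and that $e\cdot u_x\approx\ell\cdot x$ for some vector $\ell$. Then $u_x\approx Sx$ for some skew-symmetric $S$.*

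**Proof.** Any symmetric weights with $\sum_y\omega_{xy}y=e-x$ satisfy

$$
\sum_y\omega_{xy}=\theta_X-1,\qquad
\sum_{x,y}\omega_{xy}\,\sigma_u(x,y)=2\sum_xu_x\cdot(e-x).
\tag{2}
$$

For a polygon, (a) holds with weight $1/(2c)$ on each contact. Part (b) holds because the two contacts of a token form an angle $\asymp1/m$.

For (c), equation (2) gives $\ell\cdot e\approx0$. Subtracting the skew map $(e\ell^T-\ell e^T)/\theta_X$, we may assume $e\cdot u_x\approx0$. Then $u_x\approx\vartheta_xJx$ for some scalars $\vartheta_x$, where $J$ generates the rotations about $e$. The strain of a contact is $\approx(\vartheta_x-\vartheta_y)Jx\cdot y$, and $|Jx\cdot y|\asymp1/m$. Going around the cycle shows that all $\vartheta_x$ are approximately equal.

It remains to pass from $X\subset H_X$ and $Y\subset H_Y$ to their product. The weights

$$
\omega_{x\otimes y,\,x'\otimes y'}=\frac{\theta_Y}{|Y|}\,\omega_{xx'}+\mathbb 1_{x=x'}\,\omega_{yy'}
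\tag{3}
$$

produce $(e_X-x)\otimes e_Y+x\otimes(e_Y-y)=e-x\otimes y$. Averaging (3) with the formula in which the factors are exchanged gives positivity on all contacts. This proves (a). Part (b) follows from $(x\otimes y)^\perp=x^\perp\otimes H_Y+H_X\otimes y^\perp$.

For (c), fix $y$. For $y'\sim y$ and any $x'$,

$$
u_{x\otimes y}\cdot(x'\otimes y')\approx-(x\otimes y)\cdot u_{x'\otimes y'},
$$

and the right side is linear in $x$. By (b), the component of $u_{x\otimes y}$ in $H_X\otimes y^\perp$ is approximately linear in $x$.

Write the other component as $v_x\otimes y$. Then $\sigma_v(x,x')=\sigma_u(x\otimes y,x'\otimes y)$, and $e_X\cdot v_x$ is approximately linear in $x$. By (c) for $X$, so is $v_x$.

Thus $u_{x\otimes y}$ is approximately linear in $x$ for fixed $y$, and likewise in $y$ for fixed $x$. Choose bases of maximal volume in $X$ and in $Y$, so that all tokens have coordinates in $[-1,1]$. Interpolating on the product basis gives a linear $T$ with $u_z\approx Tz$ for all tokens $z$.

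Finally, $z'\cdot(T+T^T)z\approx0$ for $z'=z$ and for $z'\sim z$. By (b), $T+T^T\approx0$. ∎

For the fixed frame $Y=Z_7\otimes Z_7$ we may take $n=49$, so Lemma 1 holds for $Y$ with absolute constants.

### 3.2 Construction

From now on $m$ is an odd multiple of $7$. The basic block is

$$
X_0=Z_m\otimes Y\subset H_0=\mathbb R^{27},
$$

with handle $e_0$ and $\theta_0=|e_0|^2\in(8,10)$. Its $49m$ tokens are indexed by three angles $(\varphi,\psi_1,\psi_2)$.

Let $\Gamma$ be the group of orthogonal maps generated by

$$
\varphi\mapsto\varphi+\tfrac{2\pi}m,\qquad \varphi\mapsto-\varphi,\qquad
(\psi_1,\psi_2)\mapsto(\psi_1+\tfrac{2\pi}7,\ \psi_2+\tfrac{4\pi}7).
$$

It has seven orbits of size $7m$ on $X_0$. One of them is $P_0=\{\psi_2=2\psi_1\}$. The next lemma says that $P_0$ is balanced around the handle but does not span $H_0$, and it exhibits many vectors in the missing directions.

**Lemma 2.** *The vectors fixed by $\Gamma$ are the multiples of $e_0$, and $e_0=\frac{\theta_0}{7m}\sum_{p\in P_0}p$. There is a $\Gamma$-invariant set $W=-W\subset P_0^\perp$ of $4m$ vectors, with common squared norm $\nu\asymp1$ and mutual distances at least $1/(Cm)$, such that each $w\in W$ has the following properties.*

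*(a) $w\cdot x\ge-1$ on $X_0$, with equality on a set $F_w$ of 14 tokens.*

*(b) $P_0\cup F_w$ spans $H_0$ well.*

*(c) There are $\Gamma$-equivariant coefficients $|\gamma_p(w)|\le C/m$ such that*

$$
-w=\frac{\nu}{14}\sum_{x\in F_w}x-\sum_{p\in P_0}\gamma_p(w)\,p .
$$

**Proof.** In orthonormal coordinates on $\mathbb R^9=\mathbb R\oplus\mathbb C^4$, a token $y\in Y$ has entries that are fixed positive multiples of

$$
1,\quad e^{i\psi_1},\quad e^{i\psi_2},\quad e^{i(\psi_2+\psi_1)},\quad e^{i(\psi_2-\psi_1)} .
$$

Along $\psi_2=2\psi_1$ their frequencies are $0,1,2,3,1$ modulo $7$. Only the first is zero, which gives the claims about $e_0$.

Only frequency $1$ is repeated. Hence the tokens of $Y$ with $\psi_2=2\psi_1$ have a two-dimensional orthogonal complement. In a suitable complex coordinate, the projection of $y$ onto it is a constant multiple of

$$
\hat y=\frac{e^{i\psi_1}-e^{i(\psi_2-\psi_1)}}{2i\sin(3\pi/7)} .
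$$

The numerator runs over the differences of all ordered pairs of seventh roots of unity. Therefore $\hat y$ takes each value $e^{i\pi k/7}$, $k\in\mathbb Z_{14}$, exactly once. Its other values have modulus at most $\sin(2\pi/7)/\sin(3\pi/7)<0.81$.

It follows that $P_0^\perp\cong\mathbb C^3$, and that the projection of $x=z(\varphi)\otimes y$ onto it is

$$
\Pi x=(k_1\hat y,\ k_2e^{i\varphi}\hat y,\ k_2e^{-i\varphi}\hat y),\qquad k_1,k_2\asymp1 .
$$

Let $\tau=\pi/(2m)$. Let $W$ consist of the $2m$ vectors

$$
w=-\frac{(0,\,0,\,e^{i\vartheta})}{k_2\cos\tau},\qquad \vartheta\text{ an odd multiple of }\tau,
$$

and of their images under $\varphi\mapsto-\varphi$, which exchanges the last two coordinates. The angles $\pi$, $2\pi/m$ and $2\pi/7$ are even multiples of $\tau$, so $W$ is invariant under $-1$ and under $\Gamma$. The claims on norms and distances are immediate. By symmetry it suffices to treat the displayed $w$.

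We have $w\cdot x=-\operatorname{Re}(e^{-i(\vartheta+\varphi)}\hat y)/\cos\tau$. This exceeds $-1$ if $|\hat y|<0.81$. If $\hat y=e^{i\pi k/7}$, the angle $\pi k/7-\vartheta-\varphi$ is an odd multiple of $\tau$, so $w\cdot x\ge-1$. For each $k$, exactly one $\varphi$ makes this angle equal to $\tau$ or $-\tau$. The sign alternates with $k$ because $m/7$ is odd. This proves (a).

The projections of the 14 tokens of $F_w$ are

$$
\big(k_1e^{i\pi k/7},\ \ k_2e^{i(2\pi k/7-\vartheta\mp\tau)},\ \ k_2e^{i(\vartheta\pm\tau)}\big),\qquad k\in\mathbb Z_{14}.
$$

On each parity class of $k$, the three entries have frequencies $1,2,0$ modulo $7$. Their mean is therefore $-w/\nu$.

For $\zeta\in\mathbb C^3$, Fourier inversion on the two classes recovers $\zeta_1$, $\zeta_2$ and both numbers $\operatorname{Re}(\bar\zeta_3e^{i(\vartheta\pm\tau)})$ from the products $\zeta\cdot x$, $x\in F_w$. Hence $|\zeta|\le Cm\max_{x\in F_w}|\zeta\cdot x|$.

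Finally, $\sum_{p\in P_0}pp^T$ is the tensor product of $\sum_{z\in Z_m}zz^T$ with a fixed matrix, so its nonzero eigenvalues are at least $m/C$. This gives (b). It also gives (c), with $\gamma_p(w)$ the least-norm coefficients of the vector $w+\frac\nu{14}\sum_{F_w}x\in\operatorname{span}P_0$. ∎

Take $r$ mutually orthogonal copies $X_a\subset H_a$ of the block, with the corresponding $e_a$, $P_a$, $W_a$. Throughout, $r$ exceeds a sufficiently large absolute constant, independent of $m$. Put

$$
H=\bigoplus_{a=1}^r H_a,\qquad e_H=\sum_a e_a,\qquad \theta=r\theta_0,
$$

and let $s$ be a unit vector orthogonal to $H$.

Choose $\alpha\in(0,\pi/2)$ such that, with $\eta=\tan(\alpha/2)$,

$$
(\theta-\eta\cot\alpha)^2=\theta+r\nu+\cot^2\alpha,\qquad \theta/2<\cot\alpha<\theta .
\tag{4}
$$

Such an $\alpha$ exists by the intermediate value theorem, since $0<\eta\cot\alpha<1/2$. Put $t=(\theta-\eta\cot\alpha)^{-1}$. The quantities $t$, $\alpha$, $\eta$ and $\tan\alpha-\eta$ are all $\asymp1/r$.

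In $H\oplus\mathbb Rs$, with handle $e=e_H+\eta s$, we use three kinds of vectors:

- the *base tokens* $x\in X_a$;
- the *lifted tokens* $g_p=p\cos\alpha+s\sin\alpha$, for $p\in P_a$;
- the $(4m)^r$ *sites* $q(w_1,\dots,w_r)=t\big(e_H+\sum_aw_a-s\cot\alpha\big)$, for $w_a\in W_a$.

By (4) and the choice of $\eta$, all are unit vectors whose inner product with $e$ is $1$. Inner products among base and lifted tokens are nonnegative. For sites $q,q'$ and $x\in X_a$,

$$
q\cdot g_p=0,\qquad q\cdot x=t(1+w_a\cdot x)\ge0,\qquad q\cdot q'\ge t^2(\cot^2\alpha-r\nu)>0 .
$$

Thus any list of these vectors is a frame.

For $w\in W_a$ define weights

$$
\mu_{g_p}(w)=\frac1{\cos\alpha}\Big(\frac{(1-t)\theta_0}{7m}-t\gamma_p(w)\Big)\asymp\frac1m\quad(p\in P_a),\qquad
\mu_x(w)=\frac{t\nu}{14}\quad(x\in F_w),
$$

and $\mu_z(w)=0$ for all other tokens $z$. Every site is balanced by its contacts:

$$
e-q=\sum_a\sum_z\mu_z(w_a)\,z .
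\tag{5}
$$

Indeed, the $H$-components agree by Lemma 2. Both sides are orthogonal to $q$, so the $s$-components agree too.

To complete the scaffold we occupy a few sites. Take an $r'\times r$ matrix $\chi$ with entries $\pm1$ and orthogonal columns, with $r'<2r$; columns of a Sylvester–Hadamard matrix will do. The *anchors* are the tokens

$$
q(\chi_{j1}w,\dots,\chi_{jr}w),\qquad 1\le j\le r',\quad w\in W .
$$

Among the anchors, each value of $w_a$ occurs equally often. Given $w_a$, the mean of $w_b$ is zero for every $b\ne a$.

The *scaffold* consists of the base tokens, the lifted tokens and the anchors. It has at most $(49+7+8)rm=64rm$ tokens.

### 3.3 Jamming analysis

**Lemma 3.** *Add to the scaffold any list of tokens placed at sites, keeping the total at most $n$. The resulting frame is $n^C$-jammed.*

**Proof.** Let $u$ be tangent, with $\sigma_u\ge-\delta$ on all contacts. Steps 1–4 show that the contacts among base and lifted tokens have strain $\approx0$. Their constants must not depend on $m$, and this is why we symmetrize. Step 5 concludes.

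*Step 1: eliminating the anchors.* For an anchor $q$, sum the inequalities $\sigma_u(q,z)\ge-\delta$ with the weights in (5). The term containing $u_q$ is $u_q\cdot(e-q)=0$. Tangency and the identity $\eta+\cot\alpha=1/\sin\alpha$ give

$$
q\cdot u_z=t\Big(\sum_bw_b\cdot u_z-\frac{s\cdot u_z}{\sin\alpha}\Big).
$$

Average over the anchors. The terms in which $w_b$ multiplies $\mu_z(w_a)$ with $b\ne a$ cancel. After dividing by $r$ we obtain

$$
\mathcal L(u):=\frac{t}{4mr}\sum_a\sum_{w\in W_a}\sum_z\mu_z(w)\Big(w\cdot u_z-\frac{s\cdot u_z}{\sin\alpha}\Big)\ \ge\ -C\delta .
\tag{6}
$$

*Step 2: symmetrization.* Let $G$ be generated by the actions of $\Gamma$ on the individual blocks and by the permutations of blocks. On base and lifted tokens define

$$
\bar u_z=|G|^{-1}\sum_{R\in G}R^{-1}u_{Rz}.
$$

This displacement is tangent and has strain at least $-\delta$ on contacts. Moreover $\mathcal L(\bar u)=\mathcal L(u)$.

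By Lemma 2, for a base or lifted token $z$ of the first block,

$$
\bar u_z=v_z+\xi_z(e_H-e_1)+h_zs,\qquad v_z\in H_1 .
$$

The scalars $\xi_z,h_z$ are constant on $\Gamma$-orbits. Write $\xi_g,h_g$ for their values on lifted tokens. Put $\theta'=\theta-\theta_0$ and

$$
\Delta=\max(\xi_g,\ r\delta).
$$

For $x\in X_1$, tangency gives $\rho_x:=e_1\cdot v_x=-\theta'\xi_x-\eta h_x$. The contacts of $x$ with its copy in the second block and with a lifted token of that block give

$$
2\xi_x\ge-\delta,\qquad \xi_x\cos\alpha+h_x\sin\alpha+\xi_g\ge-\delta .
$$

Since $\sin\alpha=(1+\cos\alpha)\eta$, the second inequality becomes

$$
(1+\cos\alpha)\rho_x+\big[(1+\cos\alpha)\theta'-\cos\alpha\big]\xi_x\le\xi_g+\delta .
\tag{7}
$$

Hence $\rho_x\le C\Delta$. By (2), the mean of $\rho_x$ over $X_1$ is at least $-C\delta$. There are only seven orbits, of equal size, so $|\rho_x|\le C\Delta$. Returning to (7) and to the formula for $\rho_x$, we find

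$$
|\rho_x|+r|\xi_x|+|h_x|/r+|\xi_g|\le C\Delta .
\tag{8}
$$

*Step 3: base tokens.* Equivariance under the rotations and reflections of $\varphi$ implies

$$
v_{z(\varphi)\otimes y}=\frac{(\sqrt c\;a_y,\ \ b_y\cos\varphi,\ \ b_y\sin\varphi)}{\sqrt{1+c}},\qquad a_y,b_y\in\mathbb R^9 .
\tag{9}
$$

The strain between the tokens $(\varphi,y)$ and $(\varphi',y')$ is

$$
\frac{c\,\sigma_a(y,y')+\cos(\varphi-\varphi')\,\sigma_b(y,y')}{1+c}.
$$

Use (2) with the weights (3), where the weights on $Y$ are positive on all contacts. This yields

$$
\frac{\theta_Y}{49}\sum_{y,y'}(\sigma_a-\sigma_b)+\sum_{y\sim y'}\omega_{yy'}(c\,\sigma_a+\sigma_b)=\frac{2(1+c)}m\sum_x\rho_x=O(\Delta).
$$

On the left there are boundedly many terms, with coefficients $\asymp1$. Each is a positive multiple of a contact strain and is at least $-C\delta$. Each is therefore $O(\Delta)$. Tangency also gives $c\sigma_a+\sigma_b=0$ when $y=y'$.

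Consequently $\sigma_a=O(\Delta)$ on the contacts and on the diagonal of $Y$. Also $e_Y\cdot a_y=\rho_{z(\varphi)\otimes y}=O(\Delta)$. Lemma 1(c) for $Y$ gives $a_y=S_1y+O(\Delta)$ with $S_1$ skew. Since $S_1e_Y=O(\Delta)$, we may arrange that $S_1e_Y=0$.

Now $\sigma_a$, and hence $\sigma_b$, is $O(\Delta)$ on all pairs. As $Y$ spans $\mathbb R^9$, this forces $b_y=S_2y+O(\Delta)$ with $S_2$ skew. With $S_0=\operatorname{diag}(S_1,S_2,S_2)$ we get

$$
v_x=S_0x+O(\Delta)\quad(x\in X_1),\qquad S_0e_1=0 .
\tag{10}
$$

*Step 4: lifted tokens.* For $p=z(\varphi)\otimes y\in P_1$ put $\tilde v_p=v_{g_p}-(\cos\alpha)S_0p$. For $x\in X_1$ with $x\sim p$, equations (8) and (10) give $\sigma_{\bar u}(g_p,x)=\tilde v_p\cdot x+O(\Delta)$. Hence $\tilde v_p\cdot x\ge-C\Delta$.

Tangency gives $\tilde v_p\cdot p=-h_g\tan\alpha$ and $\tilde v_p\cdot e_1=-\theta'\xi_g-\eta h_g$. Summing with the weights (3),

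$$
-C\Delta\le\sum_x\omega_{px}\,\tilde v_p\cdot x=(\tan\alpha-\eta)h_g-\theta'\xi_g .
\tag{11}
$$

Put $D=r\Delta+|h_g|/r$. The right side of (11) is $O(D)$. The sum has boundedly many nonzero weights, all $\asymp1$, so each of its terms is $O(D)$.

The reflection fixing $p$ also fixes $\tilde v_p$. Thus $\tilde v_p$ has the form (9), with vectors $\tilde a,\tilde b\in\mathbb R^9$. The bounds just obtained say that

- $(\tilde a-\tilde b)\cdot y'=O(D)$ for all $y'\in Y$;
- $(c\tilde a+\tilde b)\cdot y'=O(D)$ for $y'\sim y$ and for $y'=y$.

By Lemma 1(b) for $Y$, it follows that $\tilde v_p=O(D)$.

We now evaluate $\mathcal L(\bar u)$, in which all blocks contribute equally.

- The terms containing $S_0$ vanish, because $w\cdot S_0\big((1-t)e_1-tw\big)=0$.
- The remainders $v_x-S_0x$ and $\tilde v_p$ contribute $O(tD)=O(\Delta+|h_g|/r^2)$.
- The heights $h_x$ contribute $O(\Delta)$, by (8) and $\mu_x\asymp1/r$.
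- The height $h_g$ contributes $-h_g$ times a factor $\asymp1$.

For large $r$, inequality (6) therefore gives $h_g\le C\Delta$. Then (11) gives $\xi_g\le C\Delta/r<\Delta$. By the definition of $\Delta$, this means $\Delta=r\delta$.

Inequalities (8) and (11) also give $h_g\ge-Cr^2\Delta$. Hence $\bar u_z\approx(S_0\oplus\dots\oplus S_0\oplus0)z$, and all strains of $\bar u$ are $\approx0$.

A contact strain of $\bar u$ is the mean of the strains of $u$ over an orbit of at most $n^2$ contacts, each of which is at least $-\delta$. Thus $\sigma_u\approx0$ on all contacts among base and lifted tokens.

*Step 5: rigidity.* A token $x\in X_a$ is in contact with all base and lifted tokens of the other blocks. As in Lemma 1, the components of $u_x$ in $H_b$, $b\neq a$, and along $s$ are therefore approximately linear in $x$. By tangency, so is $e_a\cdot u_x$. Lemma 1(c) now applies to the $H_a$-component of $u_x$.

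So $u_x\approx Tx$ on all base tokens, for a linear map $T:H\to H\oplus\mathbb Rs$ with skew diagonal blocks. The contacts between different blocks show that the whole $H$-part of $T$ is approximately skew. Hence $u_x\approx Sx$ for a skew $S$ on $H\oplus\mathbb Rs$.

Tangency shows that the $H$-component of $Se$ is $\approx0$. Since $e\cdot Se=0$ and $\eta\asymp1/r$, we get $Se\approx0$. Compress $S$ to $e^\perp$ and subtract it from $u$. We may now assume that $u_x\approx0$ on base tokens.

The base contacts of $g_p$ span $p^\perp\cap H$ well, so $u_{g_p}\approx\kappa_1p+\kappa_2s$ for some scalars. Tangency gives $\kappa_1\cos\alpha+\kappa_2\sin\alpha\approx0$ and $\kappa_1+\kappa_2\eta\approx0$. The determinant of this system has modulus $\eta$, so $u_{g_p}\approx0$.

Finally, consider any token at a site $q$, anchor or not. For each $z$ occurring in (5) we have $u_q\cdot z\ge-n^C\delta$. The weighted sum of these products is zero, and the weights are at least $n^{-C}$. So each product is $\approx0$.

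Subtract from $u_q$ the multiple of $q$ that makes the result lie in $H$. The result is approximately orthogonal to every $P_a\cup F_{w_a}$, so it is $\approx0$ by Lemma 2(b). Since $u_q\cdot q=0$, we conclude that $u_q\approx0$. ∎

To reach every dimension we use the pyramid construction of [5].

**Lemma 4.** *Let $X$ be $\Lambda$-jammed, with $\Lambda\ge1$, $\theta_X\ge2$, and every token in some contact. Add a unit vector $o$ in a new orthogonal direction, and take the handle $e+o$. The new frame is $C\theta_X\Lambda$-jammed.*

**Proof.** Let $u$ be tangent with contact strains at least $-\delta$, and put $o'=o-e/\theta_X$. The skew map $u_oo'^T-o'u_o^T$ annihilates $e+o$ and sends $o$ to $u_o$. Subtracting it, assume $u_o=0$.

Write $u_x=v_x+h_xo$ with $v_x\perp o$. Then $h_x\ge-\delta$ and $e\cdot v_x=-h_x$. The displacement $v'_x=v_x+h_x(e-x)/(\theta_X-1)$ is tangent for $X$. On contacts,

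$$
\sigma_{v'}(x,y)=\sigma_u(x,y)+\frac{h_x+h_y}{\theta_X-1}\ge-3\delta .
$$

Thus $|v'_x-Sx|\le3\Lambda\delta$ for a skew $S$ with $Se=0$, and so $\sigma_{v'}\le6\Lambda\delta$. The same identity now gives $|h_x|\le C\theta_X\Lambda\delta$, and the claim follows. ∎

## 4 Self-attention dynamics

### 4.1 Stability analysis

Let $(z_1,\dots,z_n)$ be a $\Lambda$-jammed frame in $\mathbb R^{d+1}$, with $\Lambda\ge1$ and $\theta_X\ge2$. Identify $e^\perp$ with $\mathbb R^d$ and put

$$
x_i^*=\frac{z_i-e/\theta_X}{\sqrt{1-1/\theta_X}}\in\mathbb S^{d-1},\qquad \kappa=\frac1{\theta_X-1}.
$$

Then

$$
x_i^*\cdot x_j^*=(1+\kappa)\,z_i\cdot z_j-\kappa\ge-\kappa,
\tag{12}
$$

with equality on contacts. Let $U\subset(\mathbb S^{d-1})^n$ be the set of configurations at Euclidean distance less than $\varrho$ from the orbit of $x^*$ under orthogonal transformations.

**Lemma 5.** *Put $\varepsilon_0=1/(2\Lambda\sqrt n)$, and let $\varrho\le\varepsilon_0/C$ with $C$ sufficiently large. Suppose that $V=V^T$, $\|V-I\|\le\varrho^2$, $Q^TK=-V$ and $\beta\ge\varrho^{-2}\log n$. Then $U$ contains an attractor of (1), and $\max_i|f_i|>\varepsilon_0/4$ on $\partial U$.*

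**Proof.** We use the gradient structure of [4]. Put

$$
\Phi(x)=\frac1\beta\log\sum_{i,j}e^{-\beta x_i^TVx_j},\qquad
\Omega_{ij}=e^{-\beta x_i^TVx_j-\beta\Phi},\qquad \Omega_i=\sum_j\Omega_{ij}.
$$

The $\Omega_{ij}$ are symmetric and sum to $1$. The spherical gradient of $\Phi$ in $x_i$ is $-2\Omega_if_i$, so $\dot\Phi=-2\sum_i\Omega_i|f_i|^2$. The assumptions on $V$ and $\beta$ give

$$
\Phi(x)=\max_{i,j}(-x_i\cdot x_j)+O(\varrho^2).
$$

Let $x\in\partial U$. After an orthogonal transformation of the frame, we may assume that $x^*$ is a nearest point of the orbit. Put $\zeta_i=x_i-x_i^*$ and $u_i=\zeta_i+\frac12|\zeta_i|^2x_i^*$.

The displacement $u$ is tangent, has norm at least $\varrho/2$, and is orthogonal to all infinitesimal rotations. Hence $\max_i|u_i-Sz_i|\ge\varrho/(2\sqrt n)$ for every skew $S$ with $Se=0$. By jamming, some contact has strain at most $-\varepsilon_0\varrho$. For that contact, $x_i\cdot x_j\le-\kappa-\varepsilon_0\varrho+O(\varrho^2)$. Therefore

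$$
\Phi(x)\ge\kappa+\varepsilon_0\varrho-O(\varrho^2),\qquad \Phi(x^*)\le\kappa+O(\varrho^2).
\tag{13}
$$

The minimizers of $\Phi$ on $\overline U$ thus lie in $U$. They form a compact real analytic set, which has finitely many connected components. Near each minimizer, Łojasiewicz's inequality [9] bounds $|\nabla\Phi|$ from below by a positive multiple of a power of $\Phi-\min_{\overline U}\Phi$. So no other critical points accumulate on this set. By Lyapunov's theorem, each component is an attractor.

It remains to bound the speed at $x\in\partial U$. The entropy of $\Omega$ is at most $2\log n$, so $-\sum\Omega_{ij}x_i^TVx_j\ge\Phi-2\beta^{-1}\log n$. Since $x_i\cdot\zeta_i=O(\varrho^2)$, equations (12) and (13) give

$$
\begin{aligned}
-2\sum_i\Omega_i\,f_i\cdot\zeta_i
&=\sum_{i,j}\Omega_{ij}\,(x_i^*\cdot x_j^*-x_i\cdot x_j)+O(\varrho^2)\\
&\ge\Phi(x)-\kappa-O(\varrho^2)\ >\ \varepsilon_0\varrho/2 .
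\end{aligned}
$$

The left side is at most $2\varrho\max_i|f_i|$. ∎

**Proof of Theorem 1.** Let $r=\lfloor d/27\rfloor$, and let $m$ be the largest odd multiple of $7$ not exceeding $n/(5d)$. It exists because $n\ge35d$, and maximality gives $m>n/(15d)$. For $d_0$ large, we have $r\ge d/28$ and $64rm+26\le n/2$.

Take the scaffold, add free tokens at arbitrary sites, and apply Lemma 4 exactly $d-27r\le26$ times. Choose the number of free tokens so that the total is $n$; there are at least $n/2$ of them. By Lemmas 3 and 4, we obtain at least

$$
(4m)^{rn/2}\ge(n/4d)^{nd/56}
$$

frames in $\mathbb R^{d+1}$, all of them $n^C$-jammed.

Two of these frames differ in some coordinate $w_a$ of some free token $q$. Recall that $q\cdot x=t(1+w_a\cdot x)$ for $x\in X_a$. By Lemmas 1(b) and 2, their Gram matrices therefore differ by at least $n^{-C}$ in some entry. By (12), the same holds for the spherical configurations.

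On $\overline U$, each Gram entry stays within $2\varrho$ of its value at $x^*$. Take $\varrho=n^{-k}$, with $k$ a large absolute constant. Then no Gram matrix occurs in two of the sets $\overline U$; in particular these sets are disjoint.

For $k_0$ large, Lemma 5 applies to all of them simultaneously. Choose one attractor in each $U$. A path between two of these attractors crosses some $\partial U$, so they are $n^{-k_0}$-separated.

For a given chosen attractor and a given permutation, at most one chosen attractor is an orthogonal image of the permuted one. Each equivalence class thus has at most $n!\le n^n$ members. For $d_0$ large, $n\le(n/4d)^{d/840}$. Since $\frac1{56}-\frac1{840}=\frac1{60}$, keeping one attractor per class proves the theorem. ∎

**Remark 1.** These attractors consist of clustering equilibria in the sense of [1]. Every token has a contact, with inner product $-\kappa+O(\varrho)$, where $\kappa\asymp1/d$. So the tokens are not collinear. Moreover $x_i^TV\sum_jA_{ij}x_j\le-\kappa+O(\varrho)<0$, so the equilibria are not polygonal.

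### 4.2 Counting equilibria

We use the following bound of Warren and Pollack–Roy; see [12, Theorem 6.2.1]. Given $M\ge N\ge2$ real polynomials of degree at most $D$ in $N$ variables, the sets on which all of them have constant sign ($+$, $0$ or $-$) have at most $(50DM/N)^N$ connected components in total. Connected semialgebraic sets are path connected [2].

**Proof of Theorem 2.** The scores $s_{il}=\beta\,Qx_i\cdot Kx_l$ are polynomials of degree at most two in $nd$ variables. Put $L=\log(4n/\varepsilon)$.

For each of the $n^n$ maps $j:\{1,\dots,n\}\to\{1,\dots,n\}$, put $t_{il}=s_{i,j(i)}-s_{il}$. Divide the set of configurations with all $t_{il}\ge0$ into cells, according to the signs of the $n^2$ polynomials $t_{il}-L$. This covers $(\mathbb S^{d-1})^n$ by at most $n^n(100n/d)^{nd}$ cells.

On a cell, $Z_i=\sum_le^{-t_{il}}\ge1$ and

$$
Z_if_i=\sum_le^{-t_{il}}(I-x_ix_i^T)Vx_l .
$$

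Drop the terms with $t_{il}>L$. In the others, replace $e^{-t}$ by its Taylor polynomial of degree $\lceil8L\rceil$, whose error on $[0,L]$ is at most $(e/8)^{8L}\le e^{-L}$. This gives a polynomial map $\tilde f_i$ of degree $O(L)$ such that, on the cell,

$$
|\tilde f_i-Z_if_i|\le2ne^{-L}=\varepsilon/2 .
$$

Consider the part of the cell where $|\tilde f_i|^2\le\varepsilon^2/4$ for all $i$. It contains every equilibrium in the cell, and $\max_i|f_i|\le\varepsilon$ throughout it. So each of its components contains at most one member of a pairwise $\varepsilon$-separated family.

This part is defined by sign conditions on $2n^2+2n$ polynomials of degree $O(L)$. It therefore has at most $(CLn/d)^{nd}$ components. Multiplying by the number of cells, and using $n\le(2n/d)^d$, proves the theorem. ∎

## 5 Extensions and limitations

- *Nonsymmetric weights.* Each attractor of Theorem 1 has a small neighborhood, bounded by a level set of $\Phi$, into which the vector field points strictly. This survives all sufficiently small perturbations of $Q,K,V$. An open set of weights therefore has at least $(n/4d)^{nd/60}$ disjoint trapping regions.

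- *Local minima of the diameter.* The contact estimate in Lemma 5 holds for every sufficiently small $\varrho$. Hence, for $d\ge d_0$ and $n\ge35d$, the diameter of $n$-tuples in $\mathbb S^{d-1}$ has at least $(n/4d)^{nd/60}$ inequivalent local minima, each strict up to rotation.

- *Scope of the lower bound.* The constants $d_0$ and $k_0$ are not computed, and $35$ and $60$ are not optimized. We do not claim that the attractors are isolated points or that their basins are large. The range $n<35d$ is not covered.

- *Scope of the upper bound.* Theorem 2 counts separated equilibria, and says nothing about periodic or chaotic attractors. Its dependence on the separation is weak: even for $\varepsilon=e^{-n}$ it gives $\exp(O(nd\log n))$.

## 6 Conclusion

Under the assumptions of [1], stable clustering equilibria can outnumber bipartite consensus equilibria by a superexponential factor, even when rotations and relabelings are disregarded. For $d\ge d_0$ and $n\ge35d\log n$, the maximal number of robustly separated attractors of one head is $\exp\Theta(nd\log(n/d))$, and isotropic weights attain this order. It remains open to find the constant in the exponent, and to decide whether the same order is possible for every positive definite value matrix.

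## References

1. C. Altafini. Multistability of self-attention dynamics in transformers. arXiv:2511.11553, 2025.
2. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. Q. Gao, Z. Yang, X. Chen. Clustered attractor manifolds and dynamical condensation in self-attention. arXiv:2608.08922, 2026.
4. B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.
5. M. Katz. Diameter-extremal subsets of spheres. *Discrete Comput. Geom.* 4, 1989.
6. M. Katz, F. Mémoli, Q. Wang. Extremal spherical polytopes and Borsuk's conjecture. arXiv:2301.13076, 2023.
7. C. Kuehn, J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085, 2026.
8. C. Li, C. Altafini. Self-attention dynamics in transformers: an overview from a dynamical systems perspective. arXiv:2612.13356, 2026.
9. S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.
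10. L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1979.
11. L. Lovász. Self-dual polytopes and the chromatic number of distance graphs on the sphere. *Acta Sci. Math. (Szeged)* 45, 1983.
12. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
13. J. Mycielski. Sur le coloriage des graphes. *Colloq. Math.* 3, 1955.
14. Y. Polyanskiy, P. Rigollet, A. Yao. Synchronization of mean-field models on the circle. arXiv:2507.22857, 2025.
15. B. Roth, W. Whiteley. Tensegrity frameworks. *Trans. Amer. Math. Soc.* 265, 1981.
16. J. Yi. Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.
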